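\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hp}{\mathcal{H}^2}
\newcommand{\Hm}{\mathcal{H}^2_-}
\newcommand{\Hinf}{\mathcal{H}^\infty}
\newcommand{\OCP}{\mathbf{(OCP)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Optimal Neumann control for the 1D wave equation with an integrable density: Explicit formulas, a turnpike criterion and the exact decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a string with an arbitrary positive integrable density, clamped at one end and driven by a force at the other. The cost is a combination, with positive weights, of the squared $L^2$ norms of the forces at the two ends. Gugat, Tr\'elat and Zuazua solved this problem for a constant density, when the horizon is an even integer or infinite.

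We solve it for every density, every horizon and all initial data for which it is feasible. A complex combination of the two forces turns out to be the minimal norm solution of a moment problem. In infinite horizon this gives an explicit orthogonal series.

We then prove an alternative for the turnpike property, measured by the fraction of the optimal cost incurred after time $t$, uniformly in the data and in the horizon. Either this fraction is comparable to $e^{-2\mu t}$, where $\mu>0$ is the distance from the roots of a characteristic equation to the imaginary axis, or it does not decay at all. An explicit condition on the eigenfrequencies, independent of the weights, decides between the two cases. It holds when the logarithm of the density has bounded variation, and then the energy also decays at the exact rate $2\mu$. It holds for some strings that are not null controllable in the energy space. It fails for some densities with any prescribed modulus of continuity weaker than the Lipschitz one.
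\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solutions stay near an optimal steady state outside two boundary layers. Exponential estimates of this kind were obtained in \cite{porretta,trelat} and, in Hilbert spaces with bounded control and observation operators, in \cite{tzz}. Admissible unbounded control operators are treated in \cite{gss,nguyen}, under stabilizability and detectability assumptions. For first-order hyperbolic systems with boundary control and boundary observation, integral estimates are given in \cite{hante}, and exponential ones in \cite{yang} under internal and boundary dissipation conditions. For polynomial estimates in weakly controllable systems, see \cite{han,zuyev}.

Explicit solutions are much rarer. Gugat, Tr\'elat and Zuazua \cite{gtz} found one for the homogeneous string, by means of d'Alembert's formula. Hastir, Jacob and Zwart \cite{hjz} solved infinite horizon problems for networks of waves with commensurate travel times, by reduction to a matrix Riccati equation. Both methods need waves that travel without being continuously reflected by the medium.

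Here we remove this restriction. Let $\rho\in L^1(0,1)$ be positive almost everywhere, and consider
\begin{equation}\label{wave}
\begin{split}
&\rho(x)\,\partial_{tt}y(t,x)=\partial_{xx}y(t,x),\qquad t>0,\ x\in(0,1),\\
&y(t,0)=0,\qquad \partial_xy(t,1)=u(t).
\end{split}
\end{equation}
The initial datum $Y=(y_0,y_1)$ belongs to the energy space
$$
X=\{y_0\in H^1(0,1)\mid y_0(0)=0\}\times L^2_\rho,\qquad \|Y\|_X^2=\int_0^1\left(|y_0'|^2+\rho|y_1|^2\right)dx,
$$
where $L^2_\rho=L^2((0,1),\rho\,dx)$. We write $w(t)=\partial_xy(t,0)$. Given $\lambda\in(0,1)$ and $T\in(0,+\infty]$, the problem $\OCP_\lambda^T$ is to minimize
$$
J_\lambda^T=\int_0^T\left((1-\lambda)|w(t)|^2+\lambda|u(t)|^2\right)dt
$$
over the trajectories issued from $Y$ that are at rest at time $T$. There is no terminal condition if $T=+\infty$. We call $Y$ \emph{$T$-feasible} if some such trajectory has a finite cost. This notion is needed because, for a rough density, controllability may fail \cite{castro,fanelli} and $w$ need not be a function. Trajectories are defined precisely in Section~\ref{sec_ibvp}.

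For $\rho=1$ and $T\in2\mathbb N^*\cup\{+\infty\}$, \cite[Theorem 1]{gtz} expresses the optimal control through the powers of
$$
z_\lambda=\frac{-\lambda}{2-\lambda+2\sqrt{1-\lambda}} .
$$
We extend the case $0<\lambda<1$ of that theorem in three ways.
\begin{itemize}
\item Theorem~\ref{thm_formula} gives the solution for every $\rho$, every $T$ and every $T$-feasible datum.
\item Theorem~\ref{thm_turnpike} characterizes the densities for which the running cost has the exponential turnpike property. For these densities it gives the exact rate, with no loss in the exponent and no polynomial factor, and the width of the initial layer up to absolute constants.
\item Theorem~\ref{thm_bv} shows that, if $\log\rho$ has bounded variation, the two-term formula and the energy estimate of \cite{gtz} extend to all data in $X$ and all horizons from twice the travel time on.
\end{itemize}
Theorems~\ref{thm_formula} and~\ref{thm_turnpike} assume no admissibility, controllability or observability in $X$. They cover strings to which results requiring such properties cannot apply (Proposition~\ref{prop_singular}).

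The starting point is that the transfer function from $u$ to $w$ is real on the imaginary axis. As a consequence, the problem is diagonal in the variables $u\pm i\kappa w$, where $\kappa^2=(1-\lambda)/\lambda$, and its spectral factor can be written down. The tools around this observation are classical: the moment method \cite{russell}, spectral factorization \cite{weiss}, and the function theory of strings \cite{dym}. A related parametrization by a flat output is used for finite-dimensional turnpikes in \cite{flt}.

We begin with a remark on spaces of exponentials that does not involve the string.

\section{A general remark on sums of exponentials}\label{sec_general}

We refer to \cite{garnett,nikolski} for the facts recalled here. We identify $f\in L^2(\R)$ with its Laplace transform $\hat f(s)=\int e^{-st}f(t)\,dt$ on $i\R$, and $\|f\|$ is always the $L^2$ norm in time. Then $\Hp=L^2(0,+\infty)$ and $\Hm=L^2(-\infty,0)$ are the Hardy spaces of $\Pi=\{\Re s>0\}$ and of $-\Pi$. The projections onto them are denoted by $P_\pm$.

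Functions of $s$ act as multipliers, and a bar over a multiplier means conjugation on $i\R$. If $g\in\Hinf(\Pi)$, then $g$ preserves each space $L^2(c,+\infty)$, and $\bar g$ preserves each space $L^2(-\infty,c)$. The multiplier $D_\tau=e^{-\tau s}$ is the delay by $\tau$, and $S_t=P_+\bar D_t$ is the left shift on $\Hp$.

The Smirnov class $N^+$ of $\Pi$ is an algebra. It contains $\Hinf$ and all holomorphic functions with nonnegative real part. A function of $N^+$ with boundary values in $L^2$ belongs to $\Hp$.

Let $\Theta$ be a Blaschke product in $\Pi$ whose zeros are simple and have no finite accumulation point. Write its zero set as $Z=\{\bar\sigma_n\}$. The space
$$
K_\Theta=\Hp\ominus\Theta\Hp=\Hp\cap\Theta\Hm
$$
is the closed span of the functions $e^{-\sigma_nt}$, and it is invariant under $S_t$. It has the Takenaka--Malmquist orthonormal basis
$$
\hat h_n(s)=\frac{\sqrt{2\Re\sigma_n}}{s+\sigma_n}\prod_{j<n}\frac{s-\bar\sigma_j}{s+\sigma_j},
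$$
that is,
\begin{equation}\label{TM}
h_n(t)=\sum_{k\leq n}\gamma_{nk}e^{-\sigma_kt},\qquad
\gamma_{nk}=\sqrt{2\Re\sigma_n}\ \frac{\prod_{j<n}(\sigma_k+\bar\sigma_j)}{\prod_{j\leq n,\,j\neq k}(\sigma_k-\sigma_j)} .
\end{equation}
We set
$$
M(Z)=\sup_{\omega\in\R}\sum_{\zeta\in Z}\frac{\Re\zeta}{|i\omega-\zeta|^2}=\frac12\sup_{\omega\in\R}|\Theta'(i\omega)| .
$$
The role of this quantity in the study of $K_\Theta$ is well known (see, e.g., \cite{dyakonov}). We need the following quantitative statement.

\begin{proposition}\label{prop_shift}
\begin{enumerate}
\item For every $t>0$, we have $\|S_t|_{K_\Theta}\|\geq1-\sqrt{t/(2M(Z))}$, also when $M(Z)=+\infty$.
\item Assume that $M=M(Z)$ is finite, that the points of $Z$ are at mutual distances at least $1/(144M)$, and that $1/M\leq\nu\leq\inf_Z\Re\zeta$. Then $\|S_t|_{K_\Theta}\|\leq Ce^{-\nu t}$ for all $t\geq0$, where $C$ depends only on $\nu M$.
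\end{enumerate}
\end{proposition}

\begin{proof}
1. We may assume that $\theta=\|S_t|_{K_\Theta}\|<1$. Cutting $(0,+\infty)$ into intervals of length $t$, we get $\|f\|_{L^1}\leq\sqrt t\,\|f\|/(1-\theta)$ on $K_\Theta$. The function $f=\sum_{n\leq N}\overline{\hat h_n(i\omega)}\,h_n$ satisfies $\|f\|^2=\hat f(i\omega)\leq\|f\|_{L^1}$. Hence
$$
\sum_{n\leq N}\frac{2\Re\sigma_n}{|i\omega-\bar\sigma_n|^2}=\|f\|^2\leq\frac{t}{(1-\theta)^2}
$$
for all $N$ and $\omega$, which gives the claim.

2. After rescaling time, we have $M=1$ and $\nu\geq1$. Write $\Theta=\Theta_1\Theta_2$, where $\Theta_1$ carries the zeros with $\Re\zeta\leq3\nu$.

The zeros of $\Theta_1$ are separated and lie in the strip $\nu\leq\Re s\leq3\nu$. They therefore satisfy Carleson's condition, with a constant depending only on $\nu$. By the Shapiro--Shields theorem, the corresponding normalized exponentials form a Riesz basis of $K_{\Theta_1}$, with constants depending only on $\nu$. Thus $\|S_tg\|\leq Ce^{-\nu t}\|g\|$ for $g\in K_{\Theta_1}$.

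Let $s=-x+i\omega$ with $0\leq x\leq2\nu$. If $\Re\zeta>3\nu$, then $|s+\bar\zeta|\geq|i\omega-\zeta|/3$, so that
$$
|\Theta_2(s)|^2=\prod_{\Re\zeta>3\nu}\left(1+\frac{4x\Re\zeta}{|s+\bar\zeta|^2}\right)\leq e^{72\nu}.
$$
Hence the multiplier $\Theta_2$ is bounded for the norm $\|e^{2\nu t}f\|$. It is also an isometry of $L^2(\R)$. Therefore
$$
\|\Theta_2f\|_{L^2(t,+\infty)}\leq C\min\{1,e^{-2\nu(t-c)}\}\|f\|\qquad\text{for }f\in L^2(-\infty,c).
$$
Since $K_\Theta=K_{\Theta_2}\oplus\Theta_2K_{\Theta_1}$, any $f\in K_\Theta$ can be written $f=\Theta_2(f_0+g)$, with $f_0\in\Hm$, $g\in K_{\Theta_1}$ and $\|f_0\|^2+\|g\|^2=\|f\|^2$. We apply the last estimate to $f_0$ and to each piece $g\mathbf 1_{(j,j+1)}$, and obtain
$$
\|S_tf\|\leq C\Big(e^{-2\nu t}+\sum_{j\geq0}e^{-\nu j}\min\{1,e^{-2\nu(t-j-1)}\}\Big)\|f\|\leq Ce^{-\nu t}\|f\|.\qedhere
$$
\end{proof}

\section{The main results}

From now on, $\rho\in L^1(0,1)$ is positive almost everywhere, $\lambda\in(0,1)$, and $\kappa=\sqrt{(1-\lambda)/\lambda}$. Controls and traces defined on $(0,T)$ are extended by zero.

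\subsection{Explicit formulas}

Let $0<\omega_1<\omega_2<\cdots$ be the eigenfrequencies of the free string, and let $e_k$ be real eigenfunctions, normalized in $L^2_\rho$:
$$
-e_k''=\omega_k^2\rho\,e_k,\qquad e_k(0)=e_k'(1)=0 .
$$
For $s\in\C$, let $\psi_s$ solve $\psi_s''=s^2\rho\,\psi_s$ with $\psi_s(1)=1$ and $\psi_s'(1)=0$. We define
\begin{equation}\label{Delta}
\Delta(s)=\psi_s(0)=\prod_{k\geq1}\left(1+\frac{s^2}{\omega_k^2}\right),\qquad
G(s)=\int_0^1\rho\,(y_1+sy_0)\,\psi_s\,dx .
\end{equation}
The \emph{characteristic equation} is
\begin{equation}\label{char}
\Delta(\sigma)=i\kappa .
\end{equation}
Its roots are simple and lie off the imaginary axis. We denote by $\sigma_1,\sigma_2,\dots$ those in $\Pi$. The others are $\sigma_{-n}=-\sigma_n$.

\begin{theorem}\label{thm_formula}
Let $T\in(0,+\infty]$, and let $Y\in X$ be real and $T$-feasible. Then $\OCP_\lambda^T$ has a unique solution. Its control $u^T$, its trace $w^T$ and its cost are
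$$
u^T=\Re a^T,\qquad w^T=\kappa^{-1}\Im a^T,\qquad \min J_\lambda^T=\lambda\|a^T\|^2,
$$
where the function $a^T$ is given as follows.
\begin{enumerate}
\item If $T<+\infty$, then $a^T$ is the solution of minimal $L^2(0,T)$ norm of
\begin{equation}\label{moment}
\int_0^Te^{-\bar\sigma_nt}a(t)\,dt=-G(\bar\sigma_n),\qquad n\in\mathbb Z\setminus\{0\}.
\end{equation}
In particular, it belongs to the closed span $\mathcal E_T$ of the functions $e^{-\sigma_nt}$ and $e^{-\sigma_n(T-t)}$, $n\geq1$. It is the $L^2$ limit of the sums $\sum_{0<|n|\leq N}c_n^Ne^{-\sigma_nt}$, where
$$
\sum_{0<|n|\leq N}\frac{1-e^{-(\bar\sigma_m+\sigma_n)T}}{\bar\sigma_m+\sigma_n}\,c_n^N=-G(\bar\sigma_m),\qquad0<|m|\leq N .
$$
\item If $T=+\infty$, then, with the notation \eqref{TM}, $a^\infty$ is the sum of the orthogonal series
\begin{equation}\label{series}
a^\infty(t)=-\sum_{n\geq1}\Big(\sum_{k\leq n}\bar\gamma_{nk}\,G(\bar\sigma_k)\Big)h_n(t).
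\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The equation $\rho\,\partial_{tt}y=\partial_x(p\,\partial_xy)$, with positive $\rho,1/p\in L^1(0,1)$ and with the forces $p\,\partial_xy$ as control and observation, reduces to \eqref{wave} through the change of variable $dx'=dx/p$ and a dilation.
\end{remark}

\subsection{Consequence: the turnpike alternative}

For $t>0$, we define
\begin{equation}\label{Phi}
\Phi(t)=\sup\frac{\|a^T\|_{L^2(t,T)}}{\|a^T\|_{L^2(0,T)}},
\end{equation}
where the supremum runs over all finite $T>t$ and all nonzero real $T$-feasible data. Thus $\Phi(t)^2$ is the largest fraction of the optimal cost that can be incurred after time $t$. We set
$$
\mu=\inf_{n\geq1}\Re\sigma_n,\qquad
M=\sup_{\omega\in\R}\sum_{n\geq1}\left(\frac{\Re\sigma_n}{|i\omega-\sigma_n|^2}+\frac{\Re\sigma_n}{|i\omega-\bar\sigma_n|^2}\right).
$$
The following condition involves only the eigenfrequencies, and not $\lambda$:
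\begin{equation}\label{crit}
\sup_{\omega\in\R}\int_\R\frac{\log^+|\Delta(i\xi)|-\log^+|\Delta(i\omega)|}{1+(\xi-\omega)^2}\,d\xi<+\infty.\tag{C}
\end{equation}

\begin{theorem}\label{thm_turnpike}
Condition \eqref{crit} holds if and only if $M<+\infty$.
\begin{enumerate}
\item Assume that \eqref{crit} holds. Then $\mu\geq1/M$. For every $\nu\in[1/M,\mu]$ there exists $C$, depending only on $\nu M$, such that
\begin{equation}\label{twosided}
\max\left\{e^{-\mu t},\,1-\sqrt{t/M}\right\}\leq\Phi(t)\leq Ce^{-\nu t},\qquad t>0.
\end{equation}
The upper bound also holds for the ratio in \eqref{Phi} with $T=+\infty$. Moreover, for every $T\geq CM$, every real $\infty$-feasible datum is $T$-feasible, and
\begin{equation}\label{comparison}
\|a^T-a^\infty\|\leq Ce^{-\nu T}\|a^\infty\|.
\end{equation}
\item Assume that \eqref{crit} fails. Then $\Phi(t)=1$ for every $t>0$.
\end{enumerate}
The lower bound in \eqref{twosided} and item 2 remain true if $(t,T)$ is replaced with $(t,T/2)$ in \eqref{Phi}.
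\end{theorem}

The choice $\nu=\mu$ gives $e^{-\mu t}\leq\Phi(t)\leq Ce^{-\mu t}$, so the rate is exactly $\mu$. For $\nu=1/M$ the constant $C$ is absolute. Hence the first time at which $\Phi$ falls below $1/2$ lies between $M/4$ and an absolute multiple of $M$. The last sentence of the theorem shows that the failure in item 2 is not due to a terminal layer.

\begin{remark}\label{rem_crit}
Condition \eqref{crit} clearly holds if $\Delta$ is bounded on $i\R$. The converse is true when the gaps $\omega_{k+1}-\omega_k$ are bounded. In all cases, \eqref{crit} implies
\begin{equation}\label{necessary}
\frac{|e_k'(0)\,e_k(1)|}{\omega_k}\geq\frac{2}{\kappa M},\qquad k\geq1.
\end{equation}
Only the product of the two boundary values is constrained here. These facts are proved in Section~\ref{sec_proof2}.
\end{remark}

\subsection{Densities of bounded variation}

Let $L=\int_0^1\sqrt\rho\,dx$ be the travel time, and let $R(y_0,y_1)=(y_0,-y_1)$. We denote by $u^\infty[Y]$ the solution of $\OCP_\lambda^\infty$ with datum $Y$, given by \eqref{series}, and by $U_TY$ the corresponding state at time $T$.

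\begin{theorem}\label{thm_bv}
Assume that $\log\rho$ has bounded variation. Then \eqref{crit} holds, and every $Y\in X$ is $T$-feasible for every $T\in[2L,+\infty]$. Let $Y\in X$ be real.
\begin{enumerate}
\item For every $T\in[2L,+\infty)$, the optimal control is
\begin{equation}\label{twoterm}
u^T(t)=u^\infty[Y_+](t)+u^\infty[Y_-](T-t),
\end{equation}
where $Y_+=\sum_{j\geq0}(RU_T)^{2j}Y$ and $Y_-=-RU_TY_+$. The series converges geometrically in $X$.
\item There exists $C$, depending only on $\rho$ and $\lambda$, such that the optimal state satisfies
\begin{equation}\label{energy}
\int_0^1\left(|\partial_xy^T(t,x)|^2+\rho|\partial_ty^T(t,x)|^2\right)dx\leq Ce^{-2\mu t}\|Y\|_X^2
\end{equation}
for all $T\in[2L,+\infty]$ and $0\leq t<T$. No larger number can replace $\mu$.
\end{enumerate}
\end{theorem}

Controllability and stabilization for such densities are classical (see, e.g., \cite{cox,fanelli}), and the splitting into a forward and a backward arc goes back to \cite{wilde} in finite dimension. The point here is that the two arcs and the rate are explicit, down to the critical time $2L$.

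\subsection{Illustrations}

\paragraph{The homogeneous string.}
If $\rho=1$, then $\Delta(s)=\cosh s$, and the roots in $\Pi$ are $\mu+i\pi(\frac12+2k)$, $k\in\mathbb Z$, with $\sinh\mu=\kappa$. All of them satisfy $e^{-2\sigma_n}=-e^{-2\mu}=z_\lambda$. Hence $u^\infty(t+2)=z_\lambda u^\infty(t)$. For $T=2n$ we get $U_T=z_\lambda^n\,\mathrm{Id}$ and $Y_+=Y/(1-z_\lambda^{2n})$, and \eqref{twoterm} becomes the formula of \cite[Theorem 1]{gtz}. The lower bound in \eqref{twosided} shows that the factor $e^{-\mu t(T-t)}$, printed in Corollary 1 of the arXiv version of \cite{gtz}, cannot be taken literally when $0<\lambda<1$.

\paragraph{Two layers.}
Let $\rho$ take the value $\rho_1$ and then the value $\rho_2$, on two intervals with equal travel times. With $r=\sqrt{\rho_2/\rho_1}$, we have $2\Delta(s)=(1+r)\cosh(Ls)+1-r$. Hence $a^\infty(t+L)=q\,a^\infty(t)$ and $\mu=-L^{-1}\log|q|$, where $q$ is the root in the unit disk of
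$$
(1+r)q^2-2(2i\kappa+r-1)q+1+r=0 .
$$

\paragraph{Rough strings.}
The first case of Theorem~\ref{thm_turnpike} does not require controllability.

\begin{proposition}\label{prop_singular}
Let $\rho(x)=\min\{x,1-x\}^{-\beta}$ with $0<\beta<1$. Then \eqref{crit} holds. However, for every finite $T$, the system is not null controllable in $X$ in time $T$ with $L^2$ controls, and the free trace map $Y\mapsto w$ is not bounded from $X$ to $L^2(0,T)$.
\end{proposition}

Positive Lipschitz densities satisfy \eqref{crit}, by Theorem~\ref{thm_bv}. No weaker modulus of continuity is sufficient.

\begin{proposition}\label{prop_generic}
Let $\varpi$ be a continuous increasing function on $[0,1]$, with $\varpi(0)=0$ and $r/\varpi(r)\to0$ as $r\to0$. Let $C_\varpi$ be the closure of $C^\infty([0,1])$ for the norm
$$
\sup|f|+\sup_{x\neq x'}\frac{|f(x)-f(x')|}{\varpi(|x-x'|)} .
$$
Then \eqref{crit} fails on a residual subset of $\{\rho\in C_\varpi\mid\min\rho>0\}$. For these densities, $\Phi\equiv1$ for every $\lambda\in(0,1)$.
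\end{proposition}

\section{Proofs}

In the proofs we allow complex data and trajectories. The minimizers will be unique, hence real for real data.

\subsection{The initial-boundary value problem}\label{sec_ibvp}

Let $\mathcal T$ be the space of all $\psi\in W^{2,1}(0,1)$ such that $\psi''/\rho\in L^2_\rho$ and $\psi'(1)=0$. A \emph{trajectory} issued from $Y$ is a triple $(y,u,w)$, with $y\in C([0,+\infty);L^2_\rho)$, $y(0)=y_0$ and $u,w\in L^2_{\rm loc}([0,+\infty))$, that has the following property. For every $\psi\in\mathcal T$, the function $m_\psi(t)=\int_0^1\rho\,y(t)\psi\,dx$ belongs to $W^{2,2}_{\rm loc}([0,+\infty))$, and
\begin{equation}\label{weak}
m_\psi''=\int_0^1y\,\psi''\,dx+u\,\psi(1)-w\,\psi(0),\qquad m_\psi'(0)=\int_0^1\rho\,y_1\psi\,dx .
\end{equation}
This is the usual formulation by transposition, with test functions that need not vanish at $x=0$. Being at rest at time $T$ means that $y=0$ on $[T,+\infty)$, and that $u=w=0$ there.

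The operator $\mathcal A=-\rho^{-1}\partial_{xx}$, with domain $\{\psi\in\mathcal T\mid\psi(0)=0\}$, is self-adjoint in $L^2_\rho$, with eigenpairs $(\omega_k^2,e_k)$. The functions $e_k/\omega_k$ form an orthonormal basis of the first factor of $X$, whence $\sum e_k(1)^2/\omega_k^2<+\infty$.

Gronwall's lemma applied to $(\psi_s,\psi_s'/s)$ shows that $\Delta$ is entire of exponential type. It is even, so the product in \eqref{Delta} follows from Hadamard's theorem in the variable $s^2$. Let $\varphi_s$ solve the same equation as $\psi_s$, with $\varphi_s(0)=0$ and $\varphi_s'(0)=1$. The Wronskian is constant, so $\Delta(s)=\varphi_s'(1)$.

\begin{lemma}\label{lem_transform}
Let $Y\in X$.
\begin{enumerate}
\item Assume that $e^{-ct}u$ and $e^{-ct}w$ belong to $L^2(0,+\infty)$, for some $c\geq0$. Then $u$ and $w$ are the control and the trace of a trajectory issued from $Y$ if and only if
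\begin{equation}\label{constraint}
\Delta\hat w-\hat u=G\qquad\text{for }\Re s>c .
\end{equation}
If, in addition, $u=w=0$ on $(T,+\infty)$, then \eqref{constraint} holds on $\C$ and the trajectory is at rest at time $T$.
\item The functions $1/\Delta$ and $G/\Delta$ belong to $N^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Taking $\psi=e_k$ in \eqref{weak}, we get
\begin{equation}\label{modes}
m_{e_k}''+\omega_k^2m_{e_k}=e_k(1)\,u .
\end{equation}
These equations determine a unique $y\in C([0,+\infty);L^2_\rho)$. It satisfies $\|y(t)\|_{L^2_\rho}\leq C(\|Y\|_X+\|u\|_{L^1(0,t)})$, and \eqref{weak} holds for all $\psi\in D(\mathcal A)$. Since $\mathcal T=D(\mathcal A)\oplus\C1$, only the condition for $\psi=1$ remains. It is equivalent to
\begin{equation}\label{momentum}
s^2\hat m_1-\int_0^1\rho\,(y_1+sy_0)\,dx=\hat u-\hat w .
\end{equation}
For $s\in\Pi$, we have
$$
\chi_s:=(s^2+\mathcal A)^{-1}1=s^{-2}\left(1-\psi_s/\Delta(s)\right).
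$$
The Laplace transform of \eqref{weak}, with $\psi=\chi_s$, gives $\hat m_1=\int\rho\,(y_1+sy_0)\chi_s\,dx+\hat u\,\chi_s(1)$. So the left-hand side of \eqref{momentum} equals $\hat u-(G+\hat u)/\Delta$, and \eqref{momentum} is equivalent to \eqref{constraint}.

If $u$ and $w$ vanish after $T$, both sides of \eqref{constraint} are entire. Then $\hat u(\pm i\omega_k)=-G(\pm i\omega_k)$. Since $\psi_{\pm i\omega_k}=e_k/e_k(1)$, this means, by \eqref{modes}, that $m_{e_k}(T)=m_{e_k}'(T)=0$ for every $k$.

2. We have
$$
\frac1\Delta=1-s^2\chi_s(1),\qquad\frac G\Delta=\int_0^1\rho\,(y_1+sy_0)(1-s^2\chi_s)\,dx .
$$
Each of the functions $s\chi_s(1)$ and $s\int\rho\,y_j\chi_s\,dx$ has the form $\sum_kc_k\,s/(s^2+\omega_k^2)$, with $\sum|c_k|/\omega_k^2<+\infty$. It is therefore a linear combination of four functions with nonnegative real part in $\Pi$. We conclude because $N^+$ is an algebra containing $s$.
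\end{proof}

We record one more identity. For real $\omega$, set $\varphi=\varphi_{i\omega}$, $A(\omega)=\varphi'(1)=\Delta(i\omega)$ and $P(\omega)=\omega\varphi(1)$. Differentiation with respect to $x$ shows that
$$
\varphi'\,\partial_\omega(\omega\varphi)-\omega\varphi\,\partial_\omega\varphi'
$$
is a primitive of $\varphi'^2+\omega^2\rho\varphi^2$. Hence
\begin{equation}\label{wronski}
AP'-PA'=\int_0^1\left(\varphi'^2+\omega^2\rho\,\varphi^2\right)dx .
\end{equation}
At $\omega=\omega_k$ we have $\varphi=e_k/e_k'(0)$, and the integral equals $2\omega_k^2/e_k'(0)^2$. Therefore
\begin{equation}\label{residue}
|\Delta'(i\omega_k)|=\frac{2\omega_k}{|e_k'(0)\,e_k(1)|}.
\end{equation}

\subsection{Proof of Theorem \ref{thm_formula}}

\subsubsection{A factorization}

The function $\Delta$ is real on $i\R$, so \eqref{char} has no imaginary root. In $\Pi$ we have
\begin{equation}\label{logder}
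\Re\frac{\Delta'(s)}{\Delta(s)}=\sum_k\Re\left(\frac1{s-i\omega_k}+\frac1{s+i\omega_k}\right)>0,
\end{equation}
so the roots are simple. By Hadamard's theorem, $\Delta(s)-i\kappa=(1-i\kappa)\prod_{n\geq1}(1-s^2/\sigma_n^2)$, with $\sum|\sigma_n|^{-2}<+\infty$. Since $1-i\kappa/\Delta\in N^+$, the Blaschke condition $\sum\Re\sigma_n/|\sigma_n|^2<+\infty$ holds. We may thus define
\begin{gather*}
F(s)=\sqrt{1+\kappa^2}\,\prod_{n\geq1}\Big(1+\frac s{\sigma_n}\Big)\Big(1+\frac s{\bar\sigma_n}\Big),\\
B_+(s)=\frac{1+i\kappa}{\sqrt{1+\kappa^2}}\,\prod_{n\geq1}\frac{1-s/\bar\sigma_n}{1+s/\sigma_n},\qquad B_-(s)=\overline{B_+(\bar s)},\qquad\Theta=B_+B_- .
\end{gather*}
The function $F$ is entire and has no zero in $\overline\Pi$. The functions $B_\pm$ are Blaschke products without common zeros. Comparing the products, we find
\begin{equation}\label{factor}
\Delta\pm i\kappa=B_\pm F,\qquad\Theta(s)F(s)=F(-s).
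\end{equation}
In particular, $\Delta/F=(B_++B_-)/2\in\Hinf$. Moreover $2i\kappa/F=B_+-B_-$, so $|F|\geq\kappa$ in $\Pi$. Finally, $|F|^2=\Delta^2+\kappa^2$ on $i\R$. We write $K_\pm=K_{B_\pm}$.

\subsubsection{Case $T=+\infty$}

To a trajectory of finite cost we associate $a=u+i\kappa w$ and $b=u-i\kappa w$. Its cost is $\frac\lambda2(\|a\|^2+\|b\|^2)$, and $b=\bar a$ if it is real. By \eqref{factor}, the constraint \eqref{constraint} is equivalent to
\begin{equation}\label{ab}
B_-\hat a-B_+\hat b=2i\kappa\,G/F .
\end{equation}
Evaluating \eqref{constraint} at $\bar\sigma_n$ and at $\sigma_n$, we get
\begin{equation}\label{interp}
\hat a(\bar\sigma_n)=-G(\bar\sigma_n),\qquad\hat b(\sigma_n)=-G(\sigma_n),\qquad n\geq1.
\end{equation}
So the orthogonal projections $a^\infty$ of $a$ onto $K_+$, and $b^\infty$ of $b$ onto $K_-$, depend only on $Y$.

\begin{lemma}\label{lem_param}
If $Y$ is $\infty$-feasible, then the trajectories of finite cost issued from $Y$ are exactly those given by
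\begin{equation}\label{param}
a=a^\infty+B_+v,\qquad b=b^\infty+B_-v,\qquad v\in\Hp .
\end{equation}
Their cost is $\frac\lambda2(\|a^\infty\|^2+\|b^\infty\|^2)+\lambda\|v\|^2$.
\end{lemma}

\begin{proof}
Consider a trajectory of finite cost. Dividing \eqref{ab} by $\Theta$, we obtain
$$
\bar B_+\hat a-\bar B_-\hat b=2i\kappa\,G(s)/F(-s)\qquad\text{on }i\R .
$$
Hence $G(-s)/F(s)$ is square integrable on $i\R$. Now $G(-s)$ is the function \eqref{Delta} associated with the datum $(-y_0,y_1)$. By Lemma~\ref{lem_transform} and since $\Delta/F\in\Hinf$, we have $G(-s)/F(s)\in N^+$. So this function lies in $\Hp$, and $G(s)/F(-s)\in\Hm$.

It follows that $P_+(\bar B_+a)=P_+(\bar B_-b)$. Call this function $v$. The projection onto $B_\pm\Hp$ is $B_\pm P_+\bar B_\pm$, so \eqref{param} holds. Conversely, changing $v$ does not affect \eqref{ab}. The value of the cost follows from orthogonality.
\end{proof}

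The unique minimizer corresponds to $v=0$. By \eqref{TM} and \eqref{interp}, we have $\langle a^\infty,h_n\rangle=-\sum_{k\leq n}\bar\gamma_{nk}G(\bar\sigma_k)$. This proves \eqref{series}.

\subsubsection{Case $T<+\infty$}

Let $\mathcal V_T$ be the closed subspace of all $v\in\Hp$ such that $B_+v$ and $B_-v$ belong to $L^2(0,T)$. By Lemma~\ref{lem_transform}, the competitors in $\OCP_\lambda^T$ are given by \eqref{param}, with $v$ in a translate of $\mathcal V_T$. So there is a unique minimizer, and its parameter $v^T$ is orthogonal to $\mathcal V_T$. Every competitor satisfies \eqref{moment}, because \eqref{constraint} holds on $\C$. It remains to prove that $a^T\in\mathcal E_T$.

Let $h\in L^2(0,T)$ be orthogonal to $\mathcal E_T$, so that $\hat h(\pm\bar\sigma_n)=0$ for all $n\geq1$. The zeros in $\Pi$ give $h=B_+v$ for some $v\in\Hp$. The function $e^{Ts}\hat h\in\Hm$ vanishes at the points $-\bar\sigma_n$. These are the zeros of $1/B_-$, which is a Blaschke product in $-\Pi$. Hence $B_-e^{Ts}\hat h\in\Hm$, that is, $B_-h\in L^2(-\infty,T)$. Then $B_-v=\bar B_+B_-h$ also vanishes after $T$, and so $v\in\mathcal V_T$. Therefore
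$$
\langle a^T,h\rangle=\langle a^\infty,B_+v\rangle+\langle v^T,v\rangle=0 .
$$
Thus $a^T\in\mathcal E_T$, which means that $a^T$ is the minimal norm solution of \eqref{moment}. The finite sums in the statement are its orthogonal projections onto an increasing family of subspaces whose union is dense in $\mathcal E_T$. \qed

\subsection{Proof of Theorem \ref{thm_turnpike}}\label{sec_proof2}

Let $Z=\{\sigma_n,\bar\sigma_n\mid n\geq1\}$ be the zero set of $\Theta$, so that $M=M(Z)$. Taking $\omega=\Im\zeta$ in the definition of $M$ shows that $\Re\zeta\geq1/M$ for every $\zeta\in Z$.

\subsubsection{The criterion}

The function $\log(|F|/\kappa)$ is harmonic and nonnegative in $\Pi$, and continuous in $\overline\Pi$. By Herglotz's theorem, there is a constant $c$ such that
$$
\log|F(1+i\omega)|=c+\frac1\pi\int_\R\frac{\log|F(i\xi)|}{1+(\xi-\omega)^2}\,d\xi .
$$
The difference $\log|F|-\log^+|\Delta|$ is bounded on $i\R$. So the integrals in \eqref{crit} converge, and \eqref{crit} holds if and only if $|F(1+i\omega)/F(i\omega)|$ is bounded. We have
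$$
\left|\frac{F(1+i\omega)}{F(i\omega)}\right|^2=\prod_{\zeta\in Z}\left(1+\frac{1+2\Re\zeta}{|i\omega-\zeta|^2}\right)\geq2\sum_{\zeta\in Z}\frac{\Re\zeta}{|i\omega-\zeta|^2},
$$
and hence \eqref{crit} implies $M<+\infty$.

Conversely, let $M<+\infty$. The partial sums of $\Re(F'/F)=\sum_Z\Re\,(s+\zeta)^{-1}$ are bounded harmonic functions in $\Pi$, and they are at most $M$ on $i\R$. Hence $\Re(F'/F)\leq M$ in $\Pi$, and
\begin{equation}\label{growth}
|F(x+i\omega)|\leq e^{Mx}|F(i\omega)|,\qquad x\geq0 .
\end{equation}
Taking $x=1$ gives \eqref{crit}.

We can now justify Remark~\ref{rem_crit}. Assume \eqref{crit}. Since $|F(i\omega_k)|=\kappa$, \eqref{growth} gives $\log(|F(1\pm i\omega_k)|/\kappa)\leq M$. If the gaps are bounded, Harnack's inequality bounds $F$ on the whole line $\Re s=1$, and $|\Delta(i\omega)|\leq|F(i\omega)|\leq|F(1+i\omega)|$. Next, we take the logarithmic derivative of $(\Delta+i\kappa)/(\Delta-i\kappa)=B_+/B_-$. Since $|B_+'|+|B_-'|\leq2M$ on $i\R$, we get
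\begin{equation}\label{bernstein}
\kappa\,|\Delta'(i\omega)|\leq M\left(\Delta(i\omega)^2+\kappa^2\right),\qquad\omega\in\R .
\end{equation}
Together with \eqref{residue}, this gives \eqref{necessary}.

\subsubsection{The lower bounds}

The mode $y=\varphi_{\sigma_n}(x)e^{-\sigma_nt}$ is a trajectory, with $w=e^{-\sigma_nt}$ and $u=i\kappa w$. For it we have
$$
a=2i\kappa\,e^{-\sigma_nt},\qquad b=0,\qquad G(s)=\frac{\Delta(s)-i\kappa}{s+\sigma_n}.
$$
If $y$ is a finite linear combination of modes, the real trajectory $y+\bar y$ has the same function $a$ as $y$. By Lemma~\ref{lem_param}, it solves $\OCP_\lambda^\infty$. The functions $a^\infty$ obtained in this way are dense in $K_+$.

\begin{lemma}\label{lem_finite}
The initial datum of each such trajectory $y+\bar y$ is $T$-feasible for $T$ large, and $a^T\to a^\infty$ in $L^2$ as $T\to+\infty$.
\end{lemma}

\begin{proof}
The function $\Delta$ has exponential type, and $\int\log^+|\Delta(i\xi)|(1+\xi^2)^{-1}d\xi$ is finite. By the Beurling--Malliavin multiplier theorem \cite{bm}, there is an entire function $m\not\equiv0$ of exponential type such that $m$ and $\Delta m$ are bounded on $i\R$. Multiply $m$ by $e^{-\tau s}\sinh(s)/s$, with $\tau$ large. By the Paley--Wiener theorem, $m$ and $\Delta m$ then become transforms of $L^2$ functions with compact support in $[0,+\infty)$. This property is preserved when $m$ is divided by $s-\zeta$, where $\zeta$ is one of its zeros. So $m$ can be chosen equal to $1$ at any given point.

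Choose $m(-\sigma_n)=1$, and set
$$
\hat w=\frac{1-m}{s+\sigma_n},\qquad\hat u=\frac{i\kappa-\Delta m}{s+\sigma_n}.
$$
These functions are entire of exponential type and belong to $\Hp$, so $u$ and $w$ have compact support. They satisfy \eqref{constraint} for the datum of the $n$-th mode. By linearity and conjugation, the first assertion follows.

For the second one, Lemma~\ref{lem_param} shows that it suffices to prove that $\mathcal V=\bigcup_T\mathcal V_T$ is dense in $\Hp$. This space is invariant under delays. By the Beurling--Lax theorem, its closure is $I\Hp$ for some inner function $I$. For every $m$ as above, $(\hat u,\hat w)=(\Delta m,m)$ defines a trajectory issued from $0$, and its parameter is $v=Fm\in\mathcal V$. These entire functions have no common zero in $\overline\Pi$, so $I$ is a constant multiple of $e^{-cs}$ for some $c\geq0$. If $v\in\mathcal V$, then $v/I\in\Hp$, and $B_\pm v/I$ have compact support. Thus $v/I\in\mathcal V$, and the closure of $\mathcal V$ contains $\Hp$.
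\end{proof}

Lemma~\ref{lem_finite} gives $\Phi(t)\geq\|S_t|_{K_+}\|$, even with $(t,T/2)$ in place of $(t,T)$ in \eqref{Phi}. Testing on exponentials, we get $\|S_t|_{K_+}\|\geq e^{-\mu t}$. By symmetry, $M(\{\bar\sigma_n\})\geq M/2$, so Proposition~\ref{prop_shift} yields $\|S_t|_{K_+}\|\geq1-\sqrt{t/M}$. This proves the lower bound in \eqref{twosided}, and item 2.

\subsubsection{The upper bound for $T=+\infty$}

Assume that $M<+\infty$, and let $\nu\in[1/M,\mu]$. In the rest of this proof, the constants depend only on $\nu M$. We first show that the roots cannot cluster. This is what excludes any loss in the rate.

By \eqref{logder}, the function $g=\log\Delta$ has a derivative with positive real part in the convex set $\Pi$. It is therefore univalent there, and
$$
Z=g^{-1}\left(\log\kappa+i\pi\left(\tfrac12+\mathbb Z\right)\right).
$$
Let $\zeta\in Z$ and $\eta=\Re\zeta$. By Koebe's one-quarter theorem \cite{duren}, the image of the disk $\{|s-\zeta|<\eta/2\}$ contains the disk of center $g(\zeta)$ and radius $\eta|g'(\zeta)|/8$. So the former disk contains at least $\eta|g'(\zeta)|/(8\pi)$ points of $Z$. At $\omega=\Im\zeta$, each of them contributes at least $2/(9\eta)$ to the sum defining $M$. Hence $|g'(\zeta)|\leq36\pi M$.

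Koebe's growth theorem, in the disk $\{|s-\zeta|<\eta\}$, now gives
$$
|g(s)-g(\zeta)|\leq4|g'(\zeta)|\,|s-\zeta|\leq144\pi M|s-\zeta|\qquad\text{for }|s-\zeta|\leq\eta/2 .
$$
At any other point of $Z$, the left-hand side is at least $\pi$. Since $\eta\geq1/M$, the points of $Z$ are at mutual distances at least $1/(144M)$. Proposition~\ref{prop_shift} then yields
\begin{equation}\label{decay}
\|S_t|_{K_\Theta}\|\leq Ce^{-\nu t}.
\end{equation}
As $K_\pm\subset K_\Theta$, this is the upper bound for $T=+\infty$.

\subsubsection{The upper bound for $T<+\infty$}

We construct a small correction that brings the infinite horizon solution exactly to rest at time $T$.

By \eqref{Delta}, $|\Delta(x+i\omega)|\geq|\Delta(i\omega)|$ for $x\geq0$. Together with \eqref{factor} and \eqref{growth}, this gives
$$
|B_+(s)|^2+|B_-(s)|^2=2\,\frac{|\Delta(s)|^2+\kappa^2}{|F(s)|^2}\geq2e^{-2M\Re s},\qquad s\in\Pi .
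$$
We use Wolff's theorem \cite[Chapter VIII, Theorem 2.3]{garnett}, with the bound that its proof provides: if $f_1,f_2,h$ lie in the unit ball of $\Hinf$ and $|h|\leq|f_1|+|f_2|$, then $h^3=g_1f_1+g_2f_2$, where $g_1,g_2\in\Hinf$ are bounded by an absolute constant. With $h=e^{-Ms}$ and $\tau=3M$, we obtain $g_\pm\in\Hinf$ such that $g_+B_++g_-B_-=D_\tau$. Conjugating on $i\R$, we get
\begin{equation}\label{bezout}
D_\tau\left(\bar g_+\bar B_++\bar g_-\bar B_-\right)=1 .
\end{equation}
Fix $T_0=CM\geq\tau$ so large that $\|S_T|_{K_\Theta}\|\leq1/2$ for $T\geq T_0$. Let $T\geq T_0$, and let $Y$ be real and $\infty$-feasible.

\emph{Step 1: a correction on the whole line.}
Let $\tilde a$ and $\tilde b$ be the products of $a^\infty$ and $b^\infty$ with $\mathbf 1_{(T-\tau,+\infty)}$. We have $\tilde a=D_{T-\tau}S_{T-\tau}a^\infty$ and $S_{T-\tau}a^\infty\in K_+\subset B_+\Hm$, and similarly for $\tilde b$. So the functions $f_+=\bar B_+\tilde a$ and $f_-=\bar B_-\tilde b$ belong to $L^2(-\infty,T-\tau)$. We set
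$$
v_1=D_\tau\left(\bar g_-\bar B_-f_++\bar g_+\bar B_+f_-\right).
$$
By \eqref{decay}, $\|v_1\|\leq Ce^{-\nu T}\|a^\infty\|$. By \eqref{bezout},
$$
\tilde a-B_+v_1=D_\tau\bar g_+(f_+-f_-),\qquad\tilde b-B_-v_1=D_\tau\bar g_-(f_--f_+).
$$
Both right-hand sides belong to $L^2(-\infty,T)$. Thus $B_+v_1=a^\infty$ and $B_-v_1=b^\infty$ on $(T,+\infty)$.

\emph{Step 2: removal of the negative times.}
Define $\Lambda f=P_-(D_T\bar\Theta f)$ on $\Hm$, so that $\Lambda^*f=P_-(\bar D_T\Theta f)$. For $f\in\Hm$ we have $P_+(\Theta f)\in K_\Theta$, and therefore
$$
\|P_+(\bar D_T\Theta f)\|=\|S_TP_+(\Theta f)\|\leq\tfrac12\|f\| .
$$
Hence $\|\Lambda^*f\|\geq\frac12\|f\|$. So there exists $f\in\Hm$ with $\Lambda f=P_-v_1$ and $\|f\|\leq2\|v_1\|$. The function $v=v_1-D_T\bar\Theta f$ belongs to $\Hp$. Moreover, $B_\pm D_T\bar\Theta f=D_T\bar B_\mp f$ vanishes after $T$. Consequently $a^\infty-B_+v$ and $b^\infty-B_-v$ vanish after $T$.

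By Lemmas~\ref{lem_transform} and~\ref{lem_param}, $Y$ is $T$-feasible, and
$$
\|a^T-a^\infty\|=\|v^T\|\leq\|v\|\leq Ce^{-\nu T}\|a^\infty\| .
$$
This is \eqref{comparison}. Since $\|a^\infty\|\leq\|a^T\|$, \eqref{decay} and \eqref{comparison} give $\|a^T\|_{L^2(t,T)}\leq Ce^{-\nu t}\|a^T\|$ for $t<T$. If $T<T_0$, the same inequality holds trivially, with $C=e^{\nu T_0}$. \qed

\subsection{Proof of Theorem \ref{thm_bv}}

\subsubsection{Estimates in the energy space}

We use the notation of \eqref{wronski}, and write $\asymp$ for two-sided bounds with constants depending only on $\rho$ and $\lambda$.

For smooth $\rho$, the function $Q=\varphi'^2+\omega^2\rho\varphi^2$ satisfies $Q(0)=1$ and $|(\log Q)'|\leq|(\log\rho)'|$. We approximate $\log\rho$ in $L^1$ by smooth functions with no larger variation and supremum norm. In the limit, $\varphi'^2+\omega^2\varphi^2\asymp1$ for all $x\in[0,1]$ and $\omega\in\R$. So $A$ and $P$ are bounded on $\R$, and \eqref{crit} holds. Together with \eqref{wronski}, this also gives
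\begin{equation}\label{bvbounds}
AP'-PA'\asymp1\ \text{ on }\R,\qquad|e_k(1)|\asymp1,\qquad|e_k'(0)|\asymp\omega_k .
\end{equation}

The functions $A$ and $P$ have exponential type, so they are bounded, with their derivatives, in every horizontal strip. Since $|A'(\omega_k)|\asymp1$, the points $\pm\omega_k$ are uniformly separated. Moreover, $\inf_{\xi\in\R}|A(\xi+i)|>0$. Otherwise a sequence of real translates of $A$ would converge locally uniformly to a function vanishing at $i$. By Hurwitz's theorem that function would be zero, which contradicts \eqref{bvbounds}. By \eqref{Delta}, it follows that $1/\Delta$ is bounded in $\{\Re s\geq1\}$.

The Weyl asymptotics $\omega_k\sim k\pi/L$ (see \cite{atkinson}) show that the even function $A$ has type $L$. So $A$ is a function of sine type $L$ with separated zeros. By the Levin--Golovin theorem \cite[Lecture 23]{levin}, the functions $e^{\pm i\omega_kt}$ form a Riesz basis of $L^2(0,2L)$. This has three consequences.
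\begin{itemize}
\item By \eqref{modes} and \eqref{bvbounds}, every $u\in L^2_{\rm loc}$ generates a state that is continuous with values in $X$. Every $Y\in X$ can be steered to rest in time $2L$, with $\|u\|\leq C\|Y\|_X$.
\item If $u=0$, the eigenfunction expansion gives $\|w\|_{L^2(0,2L)}\asymp\|Y\|_X$.
\item If $Y=0$, then $\hat w=\hat u/\Delta$ by Lemma~\ref{lem_transform}. By causality, $\|w\|_{L^2(0,2L)}\leq C\|u\|_{L^2(0,2L)}$.
\end{itemize}
Hence every datum is $T$-feasible for $T\geq2L$, and every trajectory satisfies
\begin{equation}\label{obs}
\|(y(t),\partial_ty(t))\|_X^2\leq C\int_t^{t+2L}\left(|u|^2+|w|^2\right)dt' .
\end{equation}
In particular, the optimal cost $V_T(Y)$ satisfies $V_T(Y)\asymp\|Y\|_X^2$, uniformly for $T\in[2L,+\infty]$.

The estimate \eqref{energy} follows from \eqref{obs} and from Theorem~\ref{thm_turnpike} with $\nu=\mu$. The real and imaginary parts of the modes $\varphi_{\sigma_n}e^{-\sigma_nt}$ are optimal for $T=+\infty$, so the rate cannot be improved.

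\subsubsection{The two-term formula}

Set $N(Y)^2=V_\infty(Y)+V_\infty(RY)$. This defines a Hilbert norm, equivalent to that of $X$, for which $R$ is an isometry. By time reversal, a trajectory on $\R$ that passes through a state $Y'$ has total cost at least $N(Y')^2$. We claim that $U_T$ is a strict contraction for $N$ when $T\geq2L$.

Given $Y$, define a trajectory $y$ on $\R$ as follows. For $t>0$, it is the infinite horizon solution issued from $Y$. For $t<0$, it is the time reversal of the one issued from $RY$. Let $z$ coincide with $y$ for $t<0$, and with the solution of $\OCP_\lambda^T$ for $t>0$. For the inner product associated with the cost on $\R$, Lemma~\ref{lem_param} and the equivalence $V_T\asymp V_\infty$ give
$$
\langle y,y\rangle=\langle y,z\rangle=N(Y)^2,\qquad\langle z,z\rangle\leq C_*N(Y)^2,
$$
with $C_*\geq1$ independent of $Y$ and $T$. The trajectory $y-z/C_*$ passes through $U_TY$ at time $T$. Hence
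$$
N(U_TY)^2\leq(1-1/C_*)\,N(Y)^2,
$$
which proves the claim.

So the series defining $Y_+$ converges geometrically. The control \eqref{twoterm} corresponds to the sum of a forward and a reversed trajectory. The state of this sum is $Y_++RU_TY_-=Y$ at time $0$, and $U_TY_++RY_-=0$ at time $T$. Its function $a$ therefore satisfies \eqref{moment}, and it belongs to $\mathcal E_T$ by \eqref{series}. By Theorem~\ref{thm_formula}, it equals $a^T$. \qed

\subsection{Proof of Proposition \ref{prop_singular}}

Let $p=2/(2-\beta)$. Let $f_0$ and $f_1$ solve $f''+\xi^{-\beta}f=0$ on $(0,+\infty)$, with Cauchy data $(1,0)$ and $(0,1)$ at $\xi=0$. They are expressed by Bessel functions, and as $\xi\to+\infty$,
$$
f_j(\xi)=\xi^{\beta/4}\left(c_j\cos(p\,\xi^{1/p}+d_j)+o(1)\right),\qquad f_j'(\xi)=O(\xi^{-\beta/4}),
$$
with $c_j\neq0$. For $\omega>0$, scaling gives $\varphi_{i\omega}(x)=\omega^{-p}f_1(\omega^px)$ on $(0,\frac12)$, and $\psi_{i\omega}(x)=f_0(\omega^p(1-x))$ on $(\frac12,1)$. Computing the Wronskian at $x=\frac12$, we find $\Delta(i\omega)=(f_0f_1)'(\omega^p/2)$. This is bounded, so \eqref{crit} holds.

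On the other hand,
$$
e_k(1)^{-2}=\|\psi_{i\omega_k}\|_{L^2_\rho}^2\geq\int_{1/4}^{1/2}f_0(\omega_k^px)^2\,dx\longrightarrow+\infty .
$$
Consider the data $(0,e_k)$, which have norm $1$. By \eqref{modes}, steering $(0,e_k)$ to rest in time $T$ requires $\|u\|\geq T^{-1/2}|e_k(1)|^{-1}$. By the closed graph theorem, null controllability in $X$ fails. The free trace of $(0,e_k)$ is $e_k'(0)\sin(\omega_kt)/\omega_k$, and its norm in $L^2(0,T)$ tends to infinity by \eqref{necessary}. \qed

\subsection{Proof of Proposition \ref{prop_generic}}

We adapt the resonant oscillations of Colombini, De Giorgi and Spagnolo \cite{cds}, which were used for observability in \cite{castro,fanelli}. They are combined with Baire's theorem, as in \cite{ghisi}.

Let $\mathcal F_N$ be the set of positive $\rho\in C_\varpi$ such that $|\Delta'(i\omega)|\leq N(1+\Delta(i\omega)^2)$ for all $\omega\in\R$. It is relatively closed, since $\Delta$ depends continuously on $\rho$. By \eqref{bernstein}, every density satisfying \eqref{crit} belongs to some $\mathcal F_N$. So it suffices to approximate any smooth positive $\rho_0$ by densities outside $\mathcal F_N$.

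Let $\ell(x)=\int_0^x\sqrt{\rho_0}$. Let $\eta$ be a smooth function with $\int_0^1\eta=0$ and $\eta(1)=\rho_0'(1)/(4\rho_0(1))$. For a large integer $j$, we set
$$
\omega=\frac{(j-\frac12)\pi}{\ell(1)},\qquad\theta=\omega\ell,\qquad r=\rho_0^{-1/4}\exp\int_0^x\eta\sin^2\theta,\qquad f=r\sin\theta .
$$
Then $f(0)=0$. Also $f'(1)=0$, because $r'(1)=\cos\theta(1)=0$. Since $2r'\theta'+r\theta''=2r\theta'\eta\sin^2\theta$, we have $-f''=\omega^2\rho f$ with
$$
\rho=\rho_0-\frac{\sqrt{\rho_0}\,\eta\sin2\theta}{\omega}-\frac{r''}{\omega^2r}.
$$
As $j\to+\infty$, we have $\rho-\rho_0=O(1/\omega)$ and $(\rho-\rho_0)'=O(1)$, uniformly in $x$. By the assumption on $\varpi$, it follows that $\rho\to\rho_0$ in $C_\varpi$.

For the density $\rho$ we have $\Delta(i\omega)=0$, and \eqref{residue} gives
$$
|\Delta'(i\omega)|=\frac{2\omega\int_0^1\rho f^2\,dx}{|f'(0)f(1)|}\longrightarrow\left(\frac{\rho_0(1)}{\rho_0(0)}\right)^{1/4}\int_0^1\sqrt{\rho_0(x)}\,\exp\Big(\int_0^x\eta\Big)\,dx .
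$$
We choose $\eta$ so that this limit exceeds $N$. Then $\rho\notin\mathcal F_N$ for $j$ large. \qed

\section{Conclusion}

For $0<\lambda<1$, the single number $z_\lambda$ of the homogeneous string is replaced, for an arbitrary positive integrable density, by the roots of $\Delta(\sigma)=i\kappa$. These roots determine the optimal control for all feasible data. They also determine whether the running cost has the exponential turnpike property and, when it does, the exact rate and the width of the initial layer. There is no intermediate uniform behavior: $\Phi$ is either comparable to $e^{-\mu t}$ or identically equal to $1$.

Several questions remain open. Condition \eqref{crit} implies $\mu>0$, and we have not determined whether the converse holds. For rough densities, it would be useful to describe the feasible data by a function space, and to find the shortest horizon at which they can be brought to rest. Finally, the factorization \eqref{factor} uses the fact that the transfer function is scalar. It is not clear what replaces it for networks with several controls, or in higher dimension.

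\end{document}
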